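# Entanglement entropy across non-Abelian multiplets at finite charge density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the bipartite entanglement entropy varies within a symmetry multiplet of a system of $V$ sites, without assuming randomness or chaos. The symmetry is any compact connected Lie group, each Dynkin label of the multiplet is zero or of order $V$, and both subsystems are macroscopic. The only condition on the state is that the mean square charge imbalance across the cut is $O(V)$. For every symmetric Hamiltonian, this holds for most eigenmultiplets of the sector at a given cut, and for most cuts of a given eigenmultiplet. We prove that the entropy of any member of the multiplet equals that of the highest-weight member plus a Wehrl entropy, up to $O(1)$. For spin-$\frac12$ sites with $\mathrm{SU}(2)$ symmetry and $|M|/J$ bounded away from one, the entropy depends on the magnetization $M$ only through $\frac12\log(1-M^2/J^2)$, up to $o(1)$. Averaged over the eigenmultiplets of the sector, it exceeds the entropy of the invariant observables by $\frac12\log V$ plus a term confined to an explicit interval. The endpoints of this interval are the Haar-random values for subsystems smaller and larger than half of the system.

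## I. Introduction

The entanglement entropy of a random pure state, first computed by Page [1], is the standard benchmark for eigenstates of many-body Hamiltonians. Numerically, chaotic eigenstates follow the benchmark closely, while integrable ones already fall short in the volume law [2]. Using the subleading terms in such comparisons requires knowing which of them reflect randomness and which are forced by symmetry.

For $\mathrm{SU}(2)$ symmetry, the benchmark was developed in [3] for the usual entropy $S_A$, and in [4, 6] for the $G$-local entropy $S_G$, which refers only to invariant observables of the subsystem. Chakraborty, Hackl and Kieburg [5] computed the Haar average of $S_A$ for total spin $J=jV/2$, magnetization $M=0$ and subsystem fraction $f<\frac12$. They found

$$
\langle S_A\rangle=\langle S_G\rangle+S_{\rm CG}+o(1),\qquad S_{\rm CG}=\tfrac12\log\frac{\pi e f(1-f)V}{2},\tag{1.1}
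$$

and proposed nonzero magnetization and larger groups as next steps. Jindal and Hosur [7] obtained a logarithm for general compact groups from a random-vector ansatz for chaotic eigenstates. These works concern random vectors. They do not establish that the eigenstates of a given Hamiltonian contain such terms.

Logarithms also occur in ferromagnetic ground states [8–10], which are superpositions of rotated product states. Castro-Alvaredo and Doyon [9] argued that the coefficient measures the dimension of the set of orientations in the superposition. They expected two separate contributions when the rotated states are themselves entangled. For Bethe states of finite chains, the entropy was observed to typically increase towards the middle of a multiplet [11].

We show that one law underlies these findings. Consider a multiplet whose Dynkin labels are each zero or of order $V$, and a cut into two macroscopic parts with mean square charge imbalance $O(V)$. Every member $v$ of the multiplet then satisfies

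$$
S_A(v)=S_A(v_\lambda)+W(v)+O(1).\tag{1.2}
$$

Here $v_\lambda$ is the highest-weight member, and the Wehrl entropy $W(v)$ [12] depends only on the abstract representation. The entropy $S_A(v_\lambda)$ may obey an area law or a volume law. For spin-$\frac12$ sites with $\mathrm{SU}(2)$ symmetry, and $|M|/J$, $|M'|/J$ bounded away from one, we prove the sharper relation

$$
S_A(J,M)-S_A(J,M')=\tfrac12\log\frac{J^2-M^2}{J^2-M'^2}+o(1).\tag{1.3}
$$

We also find the optimal bounds on how far an eigenstate average can depart from (1.1). The condition on the charge imbalance holds on average for every symmetric Hamiltonian.

The idea behind (1.2) is that a multiplet at finite charge density has an orientation, which each subsystem can measure nearly as well as the whole system can. Once $B$ has measured it, only $O(1)$ entropy remains in the representation space. Hence $A$ carries at most $O(1)$ more information about the orientation than a classical measurement record. This use of conditional mutual information follows an idea of Brandão, Piani and Horodecki [13]. For (1.3), we need a continuity bound that avoids the exponentially large multiplicities.

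Section II reviews the setting and bounds the charge imbalance. Section III contains the analytical results, first for general groups and then for $\mathrm{SU}(2)$. Section IV states the theorems and compares them with earlier work, and section V lists what remains open.

## II. Review of the model

### A. Hilbert space decomposition

Let $G$ be a compact connected Lie group. We fix an invariant inner product on its Lie algebra $\mathfrak g$, regard weights and roots as elements of $\mathfrak g$, and write $y\mapsto gy$ for the adjoint action. In a unitary representation, $U_{\exp p}=e^{ip\cdot Q}$, where the Hermitian charges $Q=(Q^a)$ obey $U_g^\dagger QU_g=gQ$. We abbreviate $\|Q\psi\|^2=\sum_a\|Q^a\psi\|^2$.

Let $\mathcal H_\lambda$ be the irreducible representation with highest weight $\lambda$, dimension $d_\lambda$ and unit highest-weight vector $v_\lambda$. Its Casimir is $|\lambda|^2+2(\lambda,\varrho)$, where $\varrho$ is half the sum of the positive roots. Therefore

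$$
\|(Q-\lambda)v_\lambda\|^2=2(\lambda,\varrho).\tag{2.1}
$$

Each of $V\ge2$ sites carries the same finite-dimensional representation, with charges $Q_i$ and $|Q_i|^2\le c_0$. Subsystem $A$ consists of $fV$ sites, $B$ is its complement, and $Q=Q_A+Q_B$.

A *multiplet* is an isometry $\iota:\mathcal H_\lambda\to\mathcal H_A\otimes\mathcal H_B$ that intertwines the group actions. A *complete family* is a set of multiplets whose ranges are orthogonal and span the sector $\lambda$. Every $G$-invariant Hamiltonian has a complete family of eigenmultiplets.

Throughout, we fix $\delta>0$ and assume

$$
\delta\le f\le1-\delta,\qquad (\lambda,\alpha)=0\ \text{ or }\ (\lambda,\alpha)\ge\delta V\quad\text{for each positive root }\alpha.\tag{2.2}
$$

We call $\lambda$ *regular* if no $(\lambda,\alpha)$ vanishes. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $G$ with its inner product, $c_0$ and $\delta$. Note that $|\lambda|\le CV$.

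Put $\mathcal N(\omega)=\operatorname{Tr}_B\iota\omega\iota^\dagger$ and $S_A(v)=S(\mathcal N(v))$, identifying a unit vector with its projector. Decompose $\mathcal H_A=\bigoplus_\mu\mathcal H_\mu\otimes\mathcal M^A_\mu$, with projectors $P_\mu$ onto the summands. The $G$-local entropy [4] is

$$
S_G=S(\rho_G),\qquad\rho_G=\bigoplus_\mu\operatorname{Tr}_{\mathcal H_\mu}\big[P_\mu\mathcal N(v)P_\mu\big].\tag{2.3}
$$

By Schur's lemma, an invariant observable has the same expectation $\langle\cdot\rangle$ in all members of a multiplet. In particular, $\rho_G$ does not depend on $v$.

Let $\tau=\mathbb 1/d_\lambda$. The state $\mathcal N(\tau)$ is invariant, so its entropy is $S_G+\langle\log d_\mu\rangle$, and its logarithm (on its support) is an invariant observable. This gives the exact identity

$$
S_A(v)=S_G+\langle\log d_\mu\rangle-D\big(\mathcal N(v)\,\|\,\mathcal N(\tau)\big).\tag{2.4}
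$$

The relative entropy here is the asymmetry of the subsystem [14].

### B. Charge imbalance across the cut

Our error bounds depend on the multiplet only through

$$
\kappa=\frac1V\big\langle|Q_A-fQ|^2\big\rangle.\tag{2.5}
$$

One always has $\kappa\le CV$. Typically $\kappa$ is bounded.

**Lemma 1.** *The average of $\kappa$ is at most $c_0/2$ in each of the following cases:*

1. *the multiplet is fixed, and $A$ is uniformly distributed among the sets of $fV$ sites;*
2. *$A$ is fixed, and the multiplet is uniformly distributed in a complete family.*

*Proof.* Write $Q_A-fQ=\sum_i(\mathbb 1_A(i)-f)Q_i$. For random $A$, the coefficients are centered, with variance $f(1-f)$ and covariance $-f(1-f)/(V-1)$. The average of the operator $|Q_A-fQ|^2$ is therefore

$$
\frac{f(1-f)}{V-1}\Big(V\sum_i|Q_i|^2-|Q|^2\Big)\le\frac{c_0V}2 .
$$

This proves the first case. In the second case, we take the normalized trace of $|Q_A-fQ|^2$ over the sector. The sector is invariant under permutations of sites, so this trace equals its average over $A$. ∎

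In either case, $\kappa>t$ occurs with probability at most $c_0/(2t)$. One also has $\kappa=O(1)$ at every cut if $\iota v_\lambda$ has a uniform charge density and uniformly summable connected charge correlations.

### C. Coherent states and Wehrl entropy

The coherent states $|x\rangle=U_gv_\lambda$ are labeled, up to a phase, by the points $x=g\lambda$ of the orbit of $\lambda$. Let $dx$ be the invariant measure of total mass $d_\lambda$, so that $\int|x\rangle\langle x|\,dx=\mathbb 1$. This defines a measurement with outcome $X\in\mathfrak g$. On input $\omega$, the outcome has density $q(x)=\langle x|\omega|x\rangle$, and the Wehrl entropy is

$$
W(\omega)=-\int q\log q\,dx,\qquad 0\le W(\omega)\le W(\tau)=\log d_\lambda.\tag{2.6}
$$

Let $\nu$ be the number of positive roots with $(\lambda,\alpha)\ne0$. The orbit has dimension $2\nu$, and Weyl's formula gives $cV^\nu\le d_\lambda\le CV^\nu$.

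By (2.2), $\lambda/V$ lies in one of finitely many compact sets on which the stabilizer is constant. The rescaled orbits thus form compact families of embedded manifolds. A ball of radius $r\sqrt V$ consequently has $dx$-measure at most $Cr^{2\nu}$, and

$$
\sup_{z\in\mathfrak g}\int e^{-|x-z|^2/2V}dx\le C.\tag{2.7}
$$

## III. Analytical results for an arbitrary multiplet

The lemmas and propositions in subsections A–D use only $|\lambda|\le CV$ and the root condition in (2.2). For a random vector, $\|Y\|_2$ denotes its root mean square length.

### A. Measuring the orientation

A measurement on $\mathcal H_\lambda$ with outcome $Y\in\mathfrak g$ is *covariant* if rotating the input by $U_g$ turns the law of $Y$ into that of $gY$. We call it an *$s$-compass* if, in addition, $\|Y-\lambda\|_2^2\le sV$ on input $v_\lambda$. For a covariant measurement, the mean of an invariant function of the outcome does not depend on the input, because every input averages to $\tau$ over the group.

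We also need a *pointer measurement*, defined in any representation $\mathcal H$. Let $\eta(p)^2$ be the centered Gaussian density on $\mathfrak g$ with covariance $\mathbb 1/V$. Apply the isometry

$$
\psi\mapsto\eta(p)\,e^{ip\cdot Q}\psi\in L^2(\mathfrak g)\otimes\mathcal H
$$

and measure the commuting momenta $Z=-i\nabla_p$. This procedure is covariant. If the outcome is ignored, it rotates the system by $\exp p$, with $p$ drawn from $\eta^2$.

**Lemma 2.** *Let $y\in\mathfrak g$ and let $\pi$ be an orthogonal projection of $\mathfrak g$. For the coherent-state measurement on a unit vector $u\in\mathcal H_\lambda$,*

$$
\|\pi(X-y)\|_2\le\|\pi(Q-y)u\|+C\sqrt V.\tag{3.1}
$$

*For the pointer measurement on a unit vector $\psi$ with $\|Q\psi\|\le CV$,*

$$
\|Z-y\|_2\le\|(Q-y)\psi\|+C\sqrt V.\tag{3.2}
$$

*Proof.* Take $L^2(dx)$ norms in the identity

$$
(x-y)\langle x|u\rangle=\langle x|(Q-y)u\rangle-\langle x|(Q-x)u\rangle ,
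$$

after applying $\pi$. The first term on the right has norm $\|\pi(Q-y)u\|$. At $x=g\lambda$, the squared length of the second is at most $\sum_a|\langle U_g(Q-\lambda)^av_\lambda|u\rangle|^2$. By Schur orthogonality and (2.1), this integrates to $2(\lambda,\varrho)\le CV$.

For the pointer, Duhamel's formula gives

$$
(-i\nabla_p-y)\,\eta e^{ip\cdot Q}\psi=e^{ip\cdot Q}\big[-i\nabla\eta+\eta\,(Q-y)+\eta\,(R_p-1)Q\big]\psi ,
$$

where $R_p=\int_0^1\operatorname{Ad}(\exp tp)\,dt$ obeys $\|R_p-1\|\le C|p|$. Now use $\|\nabla\eta\|\le C\sqrt V$ and $\||p|\eta\|\le C/\sqrt V$. ∎

In particular, $X$ is a $C$-compass. For a multiplet, (2.1) and (2.5) give

$$
\|(Q_A-f\lambda)\iota v_\lambda\|^2\le C(1+\kappa)V.\tag{3.3}
$$

The analogous bound holds for $B$, since $Q_B-(1-f)Q=-(Q_A-fQ)$. Hence the pointer measurements of $A$ and of $B$, with outcomes divided by $f$ and $1-f$, are both $C(1+\kappa)$-compasses.

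A compass is calibrated only on coherent states. Nevertheless, all compasses approximately agree on all inputs.

**Lemma 3.** *Let $Y$ be an $s$-compass. On every input, the laws of $Y$ and $X$ have a coupling with $\|Y-X\|_2^2\le C(1+s)V$.*

*Proof.* Perform the pointer measurement on $\mathcal H_\lambda$, with outcome $Z$, and then the compass measurement, with outcome $Y'$. By covariance, $Y'$ has the law of $(\exp p)Y$, where $p$ is drawn from $\eta^2$ independently of $Y$. On every input, $\|Y\|_2\le|\lambda|+\sqrt{sV}$, and so

$$
\|(\exp p)Y-Y\|_2\le C\|p\|_2\|Y\|_2\le C\sqrt{(1+s)V}.
$$

On input $v_\lambda$, this estimate and (3.2) give

$$
\|Z-Y'\|_2\le\|Z-\lambda\|_2+\|Y'-\lambda\|_2\le C\sqrt{(1+s)V}.
$$

The joint measurement of $(Z,Y')$ is covariant and $|Z-Y'|^2$ is invariant. The last bound therefore holds on every input.

Thus the quadratic Wasserstein distance between the laws of $Y$ and $Z$ is at most $C\sqrt{(1+s)V}$. The same argument applies to $X$, and the triangle inequality concludes the proof. ∎

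### B. Entropy of the outcome

Let $\tilde Y=Y+\zeta$, where $\zeta$ is an independent centered Gaussian with covariance $V\mathbb 1$. With $h$ the differential entropy, define

$$
h_V(Y)=h(\tilde Y)-h(\zeta)=I(Y:\tilde Y).
$$

This is the entropy of $Y$ at resolution $\sqrt V$. For any coupling of $Y$ and $Y'$, with independent noises,

$$
\begin{aligned}
h_V(Y)-h_V(Y')&=h(\tilde Y|\tilde Y')-h(\tilde Y'|\tilde Y)\le h(\tilde Y-\tilde Y')-h(\zeta)\\
&\le\frac{\dim G}2\log\Big(2+\frac{\|Y-Y'\|_2^2}{V}\Big).
\end{aligned}\tag{3.4}
$$

The last step is the Gaussian maximum-entropy bound.

**Lemma 4.** *For an $s$-compass and every input $\omega$,*

$$
|h_V(Y)-W(\omega)|\le C\log(2+s).
$$

*Moreover, $W(v_\lambda)\le C$.*

*Proof.* By Lemma 3 and (3.4), it suffices to treat $Y=X$. We have $h_V(X)=W(\omega)+\mathbb E\log q(X|\tilde X)$, with posterior density

$$
q(x|z)=\frac{q(x)\,e^{-|x-z|^2/2V}}{\int q(x')\,e^{-|x'-z|^2/2V}dx'} .
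$$

Compare the posterior with the normalized density proportional to $e^{-|x-z|^2/2V}$. Positivity of relative entropy and (2.7) give $\mathbb E\log q(X|\tilde X)\ge-C$.

For the opposite bound, consider the positive operator

$$
T_x=\int e^{-|x'-x|^2/V}|x'\rangle\langle x'|\,dx' .
$$

The operator $T_\lambda$ commutes with the maximal torus, and the weight $\lambda$ has multiplicity one. So $v_\lambda$ is an eigenvector. Its eigenvalue is $\mathbb E\,e^{-|X-\lambda|^2/V}$ on input $v_\lambda$, which is at least $c$ by Jensen's inequality and (3.1). By covariance, $T_x\ge c|x\rangle\langle x|$ for all $x$.

Since $|x'-z|^2/2\le|x'-x|^2+|x-z|^2$, the denominator of $q(x|z)$ is at least $c\,q(x)e^{-|x-z|^2/V}$. Hence $q(x|z)\le Ce^{|x-z|^2/2V}$, and $\mathbb E\log q(X|\tilde X)\le C$.

For the last claim, take input $v_\lambda$ and apply (3.4) to $X$ and the constant $\lambda$. ∎

### C. Calculation of the asymmetry

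**Proposition 5.** *Let $\Phi$ be a covariant channel from $\mathcal H_\lambda$ to two systems $A$ and $B$, quantum or classical, with marginal $\Phi_A$. Suppose that a measurement of $A$ and a measurement of $B$, each composed with $\Phi$, are $s$-compasses. Then every unit vector $v$ satisfies*

$$
D\big(\Phi_A(v)\,\|\,\Phi_A(\tau)\big)=\log d_\lambda-W(v)+O(\log(2+s)).
$$

*Proof.* Feed half of a maximally entangled state into $\Phi$, and call the other half $R$. Measure $R$ with the effects $d_\lambda|\overline{U_gv}\rangle\langle\overline{U_gv}|\,dg$. The outcome $g$ is Haar distributed and prepares the input $U_gv$. Let $I_v$ denote mutual information in this experiment. By covariance, the relative entropy in question is $I_v(g:A)$.

For either compass $Y=Y_A,Y_B$, Lemma 4 gives

$$
I_v(g:\tilde Y)=h_V(Y)\big|_{\tau}-h_V(Y)\big|_{v}=\log d_\lambda-W(v)+O(\log(2+s)).\tag{3.5}
$$

Data processing gives $I_v(g:A)\ge I_v(g:\tilde Y_A)$, which is the lower bound.

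For the upper bound, we measure $B$ instead. By the chain rule and data processing,

$$
I_v(g:A)\le I_v(g:\tilde Y_B)+I(R:A\,|\,\tilde Y_B)\le I_v(g:\tilde Y_B)+2S(R|\tilde Y_B).
$$

The last term does not involve $v$. We can therefore bound it using the experiment with $v_\lambda$:

$$
S(R|\tilde Y_B)=\log d_\lambda-I(R:\tilde Y_B)\le\log d_\lambda-I_{v_\lambda}(g:\tilde Y_B).
$$

By (3.5) and $W(v_\lambda)\le C$, this is $O(\log(2+s))$. ∎

### D. Values of the Wehrl entropy

**Proposition 6.**

1. *For the occupation-number vector $|m_1,\dots,m_N\rangle$ in the symmetric representation of $\mathrm{SU}(N)$ of degree $L=\sum_im_i$,*
$$W=\tfrac12\log\frac{\prod_i(1+m_i)}{1+L}+O(1).$$
*In particular, $W(|J,M\rangle)=\frac12\log(1+J-|M|)+O(1)$ for all $M$.*
2. *For a Gelfand–Tsetlin vector of $\mathrm U(N)$ or $\mathrm{SU}(N)$ whose interlacing inequalities all hold with margin at least $\delta V$,*
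$$W=\tfrac14N(N-1)\log V+O(1).$$
3. *The mean of $W(v)$ over Haar-random $v\in\mathcal H_\lambda$ is $\nu\log V+O(1)$.*

*Proof.* Parts 1 and 3 are standard computations (see [15] for $N=2$). In part 1, $q=L!\prod_it_i^{m_i}/m_i!$, where the $t_i$ are the squared moduli of a unit vector in $\mathbb C^N$. Under the outcome law, they are Dirichlet distributed with parameters $m_i+1$. With $\Psi$ the digamma function,

$$
W=\sum_i\big[\log m_i!-m_i\Psi(m_i+1)\big]-\log L!+L\Psi(L+N),
$$

and Stirling's formula gives the claim. In part 3, $q(x)$ has a beta distribution, and the mean is $\Psi(d_\lambda+1)-\Psi(2)$.

For part 2, take $G=\mathrm U(N)$, which has the same coherent states as $\mathrm{SU}(N)$. Let $K=\mathrm U(N-1)$ and let $\mu$ be the second row of the pattern. Then $v$ lies in a $K$-irreducible subspace $\mathcal H_\mu\subset\mathcal H_\lambda$, with maximally mixed state $\tau_\mu$.

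View $X$ as a Hermitian matrix. By (3.1), its upper-left minor is a $C$-compass for $K$ on $\mathcal H_\mu$. Apply Proposition 5 for the group $K$ to the channel that measures $X$ and gives a copy to both $A$ and $B$. Its relative entropy equals $W_G(\tau_\mu)-W_G(v)$, so

$$
W_G(v)=W_K(v)+W_G(\tau_\mu)-\log d_\mu+O(1).\tag{3.6}
$$

On input $\tau_\mu$, the law of $X$ is $K$-invariant. By the Hoffman–Wielandt inequality, the spectrum $\mu'$ of its minor obeys $\|\mu'-\mu\|_2\le C\sqrt V$. For $|\mu'-\mu|\le\delta V/4$, conjugation by $K$ makes the minor diagonal and the remaining off-diagonal entries positive. The characteristic polynomial fixes their squares to be

$$
-\prod_l(\mu_i'-\lambda_l)\Big/\prod_{l\ne i}(\mu_i'-\mu_l') .
$$

These entries are uniformly Lipschitz in $\mu'$ in this range. Hence $X$ lies within $C|\mu'-\mu|$ of the single $K$-orbit $\Sigma$ with $\mu'=\mu$. For larger $|\mu'-\mu|$, this bound is trivial.

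Averaging a nearest-point coupling over $K$, we couple $X$ to the uniform law on $\Sigma$ at distance $O(\sqrt V)$. The orbit $\Sigma$ is free, so it has dimension $(N-1)^2$, and $\Sigma/V$ ranges over a compact family of embedded manifolds. Its uniform law thus has $h_V=\frac12(N-1)^2\log V+O(1)$. By Lemma 4 and (3.4), this is also the value of $W_G(\tau_\mu)$.

Since $\log d_\mu=\frac12(N-1)(N-2)\log V+O(1)$, equation (3.6) becomes $W_G(v)=W_K(v)+\frac12(N-1)\log V+O(1)$. Induction from $N=1$ finishes the proof. ∎

### E. Case SU(2): scaling of the Clebsch–Gordan coefficients

We now take spin-$\frac12$ sites, $Q=\vec J$, $J\ge\delta V$ and $|M|\le(1-\delta)J$. We may assume that $V$ is large. Every multiplet has the form

$$
\iota|J,M\rangle=\sum_{J_A,J_B}\sum_mc_m\,|J_A,m\rangle|J_B,M-m\rangle\otimes\chi_{J_AJ_B}.\tag{3.7}
$$

Here $c_m=\langle J_A,m;J_B,M-m|J,M\rangle$ in the Condon–Shortley convention. The vectors $\chi_{J_AJ_B}\in\mathcal M^A_{J_A}\otimes\mathcal M^B_{J_B}$ do not depend on $M$, and $\|\chi_{J_AJ_B}\|^2$ is the probability of the pair $(J_A,J_B)$.

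Put $k=J_A+J_B-J\ge0$. Expanding (2.5) gives

$$
\begin{aligned}
\kappa V&=\big\langle(1-f)J_A(J_A+1)+fJ_B(J_B+1)\big\rangle-f(1-f)J(J+1)\\
&\ge\big\langle f(1-f)(2Jk+k^2)+(J_A-fJ-fk)^2\big\rangle-J .
\end{aligned}
$$

Therefore

$$
\langle k\rangle\le C(1+\kappa),\qquad\big\langle(J_A-fJ)^2\big\rangle\le C(1+\kappa)V.\tag{3.8}
$$

Call a pair *typical* if $k\le V^{1/8}$ and $|J_A-fJ|\le V^{5/8}$. The other pairs have total probability at most $C(1+\kappa)V^{-1/8}$.

Let $\varphi_k$ be the normalized Hermite functions with positive leading coefficients, and set

$$
\ell^2=f(1-f)\frac{J^2-M^2}J,\qquad u_k(y)=\ell^{-1/2}\varphi_k(y/\ell).\tag{3.9}
$$

We regard $c$ as a step function, equal to $c_m$ on $[m-\frac12,m+\frac12)$ and zero outside the allowed range. The next lemma is a quantitative form of the oscillator approximation of Rowe and de Guise [16], which was used in [5].

**Lemma 7.** *For a typical pair and $|y_0-MJ_A/J|\le V^{1/8}$,*

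$$
\|c-u_k(\cdot-y_0)\|_{L^2}\le CV^{-1/4}.
$$

*Proof.* Put $a=J_A+\frac12$, $b=J_B+\frac12$, $L=a+b$, and

$$
t(m)=\sqrt{(a^2-m^2)(b^2-(M-m)^2)},\qquad m_0=\frac{Ma}L,\qquad\ell_0^2=\frac{ab(L^2-M^2)}{L^3}.
$$

At fixed $J_A,J_B,M$, the total Casimir acts on sequences as

$$
(\vec J^{\,2}w)_m=E_mw_m+t(m+\tfrac12)(w_{m+1}-w_m)+t(m-\tfrac12)(w_{m-1}-w_m),
$$

with $E_m=a^2+b^2-\frac12+2m(M-m)+t(m+\frac12)+t(m-\frac12)$.

Write $y=m-m_0$ and $x=y/\ell_0$, and take the trial vector $w_m=\ell_0^{-1/2}\varphi_k(x)$. We use the ladder-operator bound

$$
\|x^r\partial_x^{r'}\varphi_k\|\le C_{r,r'}(k+1)^{(r+r')/2}.\tag{3.10}
$$

To pass between sums and integrals, we use that a Riemann sum of $F$ with mesh $1/\ell_0$ has error at most $\ell_0^{-1}\int|F'|$. In particular, $\|w\|=1+O(\sqrt{(k+1)/V})$. By (3.10) with large $r$, the region $|y|>cV$ contributes less than any inverse power of $V$.

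For $|y|\le cV$ with $c$ small, the $r$th derivative of $t$ is $O(V^{2-r})$. Taylor expansion gives

$$
\begin{gathered}
t(m\pm\tfrac12)=L\ell_0^2+O(V(1+|y|)),\qquad t(m+\tfrac12)-t(m-\tfrac12)=O(V),\\
E_m=L^2-Lx^2+O(1+|y|^3/V).
\end{gathered}
$$

For the last formula, set $m=a\cos\theta_A$ and $M-m=b\cos\theta_B$, so that $E_m=a^2+b^2+2ab\cos(\theta_A-\theta_B)+O(1)$.

Thus $\vec J^{\,2}$ acts on $w$ as $L^2-L(x^2-\partial_x^2)$. The remainders are bounded in norm by $C\sqrt V$ times the quantities (3.10) with $r+r'\le3$. Since $(x^2-\partial_x^2)\varphi_k=(2k+1)\varphi_k$ and $J(J+1)=L^2-(2k+1)L+k(k+1)$,

$$
\|(\vec J^{\,2}-J(J+1))w\|\le C\sqrt V(k+1)^{3/2}.
$$

The eigenvalue $J(J+1)$ is simple and at distance at least $2J$ from the others. Hence $\|c-\epsilon_kw\|\le CV^{-5/16}$ for a sign $\epsilon_k$.

To fix the sign, keep $J_A,J_B,M$ fixed and apply this estimate to all $k'\le k$. In the Condon–Shortley convention, the coefficients with $k'=0$ are positive, and so are the matrix elements of $J_A^z$ between consecutive total spins. By orthogonality, these equal the matrix elements of $y$. Replacing the exact vectors by trial vectors changes them by

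$$
O\big(V^{-5/16}\ell_0V^{1/16}+V\cdot V^{-5/8}\big)=o(\ell_0).
$$

They are therefore $\epsilon_{k'}\epsilon_{k'+1}\ell_0\sqrt{(k'+1)/2}+o(\ell_0)$. By induction, all signs are $+1$.

Finally, we pass from the step function to the smooth one, move the center from $m_0$ to $y_0$, and replace $\ell_0$ by $\ell$. Here $|m_0-y_0|\le CV^{1/8}$ and $|\ell_0/\ell-1|\le CV^{-3/8}$. By (3.10), these changes cost at most $CV^{-1/4}$. ∎

### F. Case SU(2): calculation through constant order

Combining Lemma 7 with the usual continuity bound for entropy would lose a factor $V$, from the logarithm of the Hilbert space dimension. We reduce this loss to $\log V$.

Let $\mathcal M^A=\bigoplus_{J_A}\mathcal M^A_{J_A}$, and similarly for $B$. For a family $u=(u_{J_AJ_B})$ of real functions on $\mathbb R$, put

$$
\xi^u(y)=\sum_{J_A,J_B}u_{J_AJ_B}(y)\,\chi_{J_AJ_B}\in\mathcal M^A\otimes\mathcal M^B .
$$

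These vectors lie in the span of the $\chi_{J_AJ_B}$, which has dimension $n\le(V+1)^2$. Let $P$ be its projector and $\hat\rho=\operatorname{Tr}_BP/n$. For a vector $\xi$ in this span, with $\xi_A=\operatorname{Tr}_B|\xi\rangle\langle\xi|$, define

$$
\Gamma(\xi)=\operatorname{Tr}\xi_A(\log\xi_A-\log\hat\rho),\qquad\mathcal D[u]=\int\Gamma(\xi^u(y))\,dy .
$$

The matrix $\hat\rho$ is block diagonal in $J_A$. If every function in $u$ has unit $L^2$ norm, it follows that

$$
-\int\operatorname{Tr}\xi_A^u\log\xi^u_A\,dy=-\operatorname{Tr}\rho_G\log\hat\rho-\mathcal D[u].\tag{3.11}
$$

The first term on the right contains any volume law, and it does not depend on $u$.

**Lemma 8.** *Suppose every function $F$ in the families $u,u'$ obeys $|F|\le C$ and $\int(V^2+y^2)F^2dy\le CV^2$. Then*

$$
|\mathcal D[u]-\mathcal D[u']|\le C\log V\;\big\langle\|u_{J_AJ_B}-u'_{J_AJ_B}\|_{L^2}^2\big\rangle^{1/2}.
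$$

*Proof.* We adapt the gradient estimate of [17] to a relative entropy. Since $t\mapsto t^2\log t^2$ is $C^1$, so is $\Gamma$. Its gradient has norm at most $2\|(\log\xi_A-\log\hat\rho+1)\xi\|$.

Let $\xi$ be a unit vector. Write $\xi_A=\sum_ia_i|a_i\rangle\langle a_i|$ and $\hat\rho=\sum_lr_l|r_l\rangle\langle r_l|$ on their supports. Let $T$ take the value $a_i/r_l$ with probability $a_i|\langle a_i|r_l\rangle|^2$. Then

$$
\|(\log\xi_A-\log\hat\rho)\xi\|=\|\log T\|_2 .
$$

From $|\xi\rangle\langle\xi|\le P$ we get $\xi_A\le n\hat\rho$, so $\mathbb ET=\operatorname{Tr}\xi_A^2\hat\rho^{-1}\le n$. Also $\mathbb ET^{-1}\le1$. Thus $\mathbb Ee^{|\log T|}\le n+1$, and Markov's inequality gives $\|\log T\|_2\le\log(n+1)+2$. For a general vector, rescaling yields

$$
\|\nabla\Gamma(\xi)\|\le C\|\xi\|\big(\log V+\big|\log\|\xi\|^2\big|\big).
$$

Integrate along the segment from $u$ to $u'$ and apply Cauchy–Schwarz in $y$. It remains to show $\int p\log^2p\,dy\le C\log^2V$, where $p(y)=\|\xi(y)\|^2$ at any point of the segment. We know that $p\le C$ and $\int(V^2+y^2)p\,dy\le CV^2$.

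Where $p\le(V^2+y^2)^{-2}$, use $p\log^2p\le C\sqrt p$. Elsewhere, use $|\log p|\le C(\log V+|y|/V)$. Both contributions obey the required bound. ∎

We now associate with the multiplet a pure state of an auxiliary oscillator $\mathsf O$ and the two multiplicity spaces:

$$
\Omega=\sum_k|k\rangle\otimes\chi_k,\qquad\chi_k=\sum_{J_A+J_B=J+k}\chi_{J_AJ_B}.\tag{3.12}
$$

Its marginal on $\mathcal M^A$ is $\rho_G$. Measuring the oscillator position $x$ leaves the unnormalized vector $\chi(x)=\sum_k\varphi_k(x)\chi_k$. The conditional entropy of the outcome is

$$
h(x|\mathcal M^A)=-\int\operatorname{Tr}\chi(x)_A\log\chi(x)_A\,dx-S_G .
$$

Neither $\Omega$ nor this quantity depends on $M$.

**Proposition 9.** *For every multiplet of spin-$\frac12$ sites with $J\ge\delta V$, and all $|M|\le(1-\delta)J$,*

$$
S_A(J,M)=S_G+\log\ell+h(x|\mathcal M^A)+O\big(\sqrt{1+\kappa}\;V^{-1/16}\log V\big).
$$

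*Proof.* The reduced state of (3.7) is block diagonal in $m$. For the family $c$ of step functions, the left side of (3.11) is therefore exactly $S_A(J,M)$. For the family $u^0_{J_AJ_B}=u_k$, it is $\log\ell+S_G+h(x|\mathcal M^A)$. So we must compare $\mathcal D[c]$ with $\mathcal D[u^0]$.

The centers in Lemma 7 depend on $J_A$. To remove this dependence, cut the real line into intervals of length $V^{1/8}$, with a uniformly random offset. The points $J_A$ and $J-J_B=J_A-k$ are separated with probability at most $kV^{-1/8}$. Fix an offset for which the separated pairs have total weight at most $\langle k\rangle V^{-1/8}$.

Call a pair *good* if it is typical and both points lie in the same interval $I$. By (3.8), the remaining pairs have weight at most $C(1+\kappa)V^{-1/8}$. Let $y_I$ be $M/J$ times the midpoint of $I$. Define families that vanish off the good pairs and, on them, equal

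$$
u^1_{J_AJ_B}=u_k(\cdot-y_I),\qquad u^2_{J_AJ_B}=u_k .
$$

For good pairs, $I$ is determined by $J_A$ alone and also by $J_B$ alone. Contributions from different intervals thus have orthogonal supports in both $\mathcal M^A$ and $\mathcal M^B$, so $\Gamma$ is additive over $I$. Translating each integral separately gives $\mathcal D[u^1]=\mathcal D[u^2]$.

All four families meet the hypotheses of Lemma 8, because $k\le V$, $|y_I|\le CV$ and $\varphi_k^2\le\|\varphi_k\|\|\varphi_k'\|=\sqrt{k+1/2}$. By Lemma 7, the mean square distance between $c$ and $u^1$ is at most $C(1+\kappa)V^{-1/8}$. The same bound holds between $u^2$ and $u^0$. Two applications of Lemma 8 finish the proof. ∎

## IV. Final result and its relation to previous work

**Theorem 1 (Wehrl law).** *Let $G$ be compact and connected, and assume (2.2). For every multiplet and every unit vector $v\in\mathcal H_\lambda$,*

$$
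S_A(v)=S_G+\big\langle\log(d_\mu/d_\lambda)\big\rangle+W(v)+O(\log(2+\kappa)),\tag{4.1}
$$

$$
S_A(v)=S_A(v_\lambda)+W(v)+O(\log(2+\kappa)).\tag{4.2}
$$

*If $\lambda$ is regular, the term $\langle\log(d_\mu/d_\lambda)\rangle$ can be omitted. Under either average in Lemma 1, the absolute error, maximized over $v$, has mean $O(1)$.*

*Proof.* By (3.3), Proposition 5 applies to the channel $\omega\mapsto\iota\omega\iota^\dagger$ with $s=C(1+\kappa)$. Inserting it into (2.4) gives (4.1). Subtracting the case $v=v_\lambda$ gives (4.2).

On each block $\mathcal H_\mu$ of $A$, we have $\lambda\cdot Q_A\le(\lambda,\mu)$ and $|Q_A|^2\ge|\mu|^2$. Hence $|Q_A-f\lambda|^2\ge|\mu-f\lambda|^2$. By (3.3), the event $|\mu-f\lambda|>cV$ has probability at most $C(1+\kappa)/V$.

For regular $\lambda$ and small $c$, Weyl's formula bounds $|\log(d_\mu/d_\lambda)|$ by $C$ outside this event and by $C\log V$ on it. Since $\kappa\le CV$, the mean is $O(\log(2+\kappa))$. The last assertion follows from Lemma 1 and concavity of the logarithm. ∎

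The dependence on $\kappa$ cannot be dropped. If $A$ carries the whole spin and $B$ is a singlet, then $S_A$ vanishes throughout the multiplet, and $\kappa$ is of order $V$.

Subtracting two instances of Proposition 9 gives the next result.

**Theorem 2 (Dependence on magnetization).** *Consider spin-$\frac12$ sites with $\mathrm{SU}(2)$ symmetry, $\delta\le f\le1-\delta$ and $J\ge\delta V$. For every multiplet and all $|M|,|M'|\le(1-\delta)J$,*

$$
S_A(J,M)-S_A(J,M')=\tfrac12\log\frac{J^2-M^2}{J^2-M'^2}+O\big(\sqrt{1+\kappa}\;V^{-1/16}\log V\big).\tag{4.3}
$$

*Under either average in Lemma 1, the mean absolute error is $O(V^{-1/16}\log V)$.*

For the constant term, let an overline denote the average over a complete family, and put

$$
\Delta_{\max}(j)=\frac{1+j}{2j}\log\frac{1+j}{2j}-\frac{1-j}{2j}\log\frac{1-j}{2j}.
$$

**Theorem 3 (The random-matrix values are extremal).** *Consider spin-$\frac12$ sites, and let $V\to\infty$ at fixed $f\in(0,1)$ and $j=2J/V\in(0,1)$. For every complete family, in particular for the eigenmultiplets of any $\mathrm{SU}(2)$-invariant Hamiltonian, and for $|M|\le(1-\delta)J$,*

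$$
\overline{S_A(J,M)}=\overline{S_G}+S_{\rm CG}+\tfrac12\log\Big(1-\frac{M^2}{J^2}\Big)-\Delta+o(1).\tag{4.4}
$$

*Here $\Delta$ depends on the family and the cut but not on $M$, and*

$$
0\le\Delta\le\Delta_{\max}(j)+o(1).
$$

*The errors are uniform in the family and in $M$. For a Haar-random family, the expectation of $\Delta$ tends to $0$ if $f<\frac12$, and to $\Delta_{\max}(j)$ if $f>\frac12$.*

*Proof.* Choose the multiplet uniformly from the family, and keep its label in a classical register $\mathsf L$. In the resulting mixture of the states (3.12), define

$$
\Delta=I(x:\mathcal M^A\mathsf L),\qquad\text{so that}\qquad\overline{h(x|\mathcal M^A)}=h(x)-\Delta .
$$

*The oscillator marginal.* Since the $\chi_k$ are orthogonal, this marginal is diagonal, say $\sum_kp_k|k\rangle\langle k|$. By completeness, an allowed pair $(J_A,J_B)$ has probability proportional to the product $n^A_{J_A}n^B_{J_B}$ of the multiplicities, whatever the family. With $V_B=(1-f)V$,

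$$
n^B_{J_B}=\frac{2J_B+1}{V_B/2+J_B+1}\binom{V_B}{V_B/2+J_B}.
$$

Uniformly over typical pairs, this gives

$$
\frac{n^B_{J_B+1}}{n^B_{J_B}}=\gamma+o(1),\qquad\gamma=\frac{1-j}{1+j}.\tag{4.5}
$$

By Lemma 1 and (3.8), atypical pairs have vanishing weight and $k$ has bounded mean. Hence $p_k\to(1-\gamma)\gamma^k$, and the entropy $S(\mathsf O)$ tends to that of this geometric law, which is $\Delta_{\max}(j)$.

The densities $\sum_kp_k\varphi_k(x)^2$ are uniformly bounded and have bounded second moments. By Mehler's formula, used as in [5], they converge in $L^1$ to the Gaussian of variance $1/(2j)$. Therefore $h(x)\to\frac12\log(\pi e/j)$. Averaging Proposition 9 now gives (4.4).

*The bounds.* Mutual information is nonnegative. Enlarging $\mathcal M^A\mathsf L$ to a system that purifies $\mathsf O$ can only increase $\Delta$. That system has entropy $S(\mathsf O)$, so $\Delta\le S(\mathsf O)$.

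*Haar-random families with $f<\frac12$.* Each vector $\sum\chi_{J_AJ_B}$ is now Haar random. Projecting onto typical pairs and normalizing changes it by $O(V^{-1/16})$ in mean norm, and leaves a Haar-random vector in a subspace.

For a Haar-random vector in any subspace of $\mathcal H_S\otimes\mathcal H_E$, one has [18]

$$
\mathbb E\|\rho_S-\mathbb E\rho_S\|_1\le\sqrt{\dim\mathcal H_S\,\operatorname{Tr}(\mathbb E\rho_E)^2}.
$$

Take $S$ to be the typical part of $\mathsf O\mathcal M^A$, and $E=\mathcal M^B$. Let $\beta>0$ be the binary entropy of $(1+j)/2$. Then $\dim\mathcal H_S\le e^{f\beta V+o(V)}$. The mean state of $E$ is a multiple of the identity on each $\mathcal M^B_{J_B}$, so its purity is at most $e^{-(1-f)\beta V+o(V)}$. The bound is thus exponentially small.

For states at trace distance $\varepsilon$, the conditional entropies $S(\mathsf O|\mathcal M^A)$ differ by at most $2\varepsilon\log\dim\mathsf O+(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$ [19]. Here only $k\le V$ occurs. In the mean state, the conditional entropy is the Shannon entropy of $k$ given $J_A$, which tends to $\Delta_{\max}(j)$ by (4.5). Hence

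$$
\mathbb E\,\overline{S(\mathsf O|\mathcal M^A)}\to\Delta_{\max}(j).\tag{4.6}
$$

Data processing gives $\Delta\le S(\mathsf O)-\overline{S(\mathsf O|\mathcal M^A)}$, so $\mathbb E\Delta\to0$.

*Haar-random families with $f>\frac12$.* Let $\Delta'$ be the corresponding quantity for $B$. Purity of $\chi(x)$ and of $\Omega$ gives

$$
\Delta-\Delta'=\overline{S(\mathcal M^A)-S(\mathcal M^B)}=\overline{S(\mathsf O|\mathcal M^B)}.
$$

The previous case and (4.6), applied to $B$, give $\mathbb E\Delta\to\Delta_{\max}(j)$. ∎

Table I compares the settings of these theorems with those of earlier work.

| Source | States | Symmetry | Order resolved |
|---|---|---|---|
| [5] | Haar average, $M=0$, $f<\frac12$ | $\mathrm{SU}(2)$ | constant |
| [7] | random-vector ansatz for chaotic eigenstates | compact groups | $\log V$ |
| [8–10] | ferromagnetic ground states | model dependent | $\log V$, constant in examples |
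| Theorem 1 | any multiplet with (2.2) and bounded $\kappa$ | compact connected groups | $\log V$ |
| Theorem 2 | the same, with $\lvert M\rvert\le(1-\delta)J$ | $\mathrm{SU}(2)$, spin-$\frac12$ sites | constant |
| Theorem 3 | any complete family, with $\lvert M\rvert\le(1-\delta)J$ | $\mathrm{SU}(2)$, spin-$\frac12$ sites | constant |

*Table I. Our theorems concern differences of entropies, in which the volume law cancels.*

**Random states.** For a Haar-random family with $f<\frac12$ and $M=0$, Theorem 3 recovers (1.1). It also shows that the $\frac12\log V$ in this relation occurs for every symmetric Hamiltonian, so it cannot distinguish chaos from integrability. The constant in (1.1) is the largest possible one. By Theorem 2, the Haar average at nonzero magnetization, asked for in [5], is obtained by adding $\frac12\log(1-M^2/J^2)$.

**Chaotic eigenstates.** Jindal and Hosur [7] found an enhancement of $S_A$ over $S_G$ by $\frac14(\dim G-\operatorname{rank}G)\log V$. For $\mathrm{SU}(N)$, Theorem 1 proves this value for the Gelfand–Tsetlin vectors of Proposition 6, with bounded $\kappa$ in place of their ansatz. The coefficient does, however, depend on the member of the multiplet. In a regular sector it is zero for coherent states, and twice their value for a Haar-random member. Their work also treats subextensive charges, which we do not.

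**Goldstone counting.** By Lemma 4, $W(v)$ is, up to $O(1)$, the entropy of the orientation at angular resolution $V^{-1/2}$. An orientation spread evenly over a smooth $d$-dimensional set gives $\frac d2\log V$. Equation (4.2) thus proves, for multiplets with bounded $\kappa$, the separation into two contributions anticipated in [9]. For symmetric representations of $\mathrm{SU}(N)$ with all occupations of order $V$, it gives $\frac12(N-1)\log V$. This extends the type-B Goldstone counting of [10] in those representations from ground states to such multiplets at any energy.

**Entanglement asymmetry.** For $v=v_\lambda$ and bounded $\kappa$, Proposition 5 gives the asymmetry $\nu\log V+O(1)$. The coefficient is half the dimension of the orbit, as found for matrix product states in [20].

## V. Discussion and Outlook

At finite charge density and with normal charge fluctuations, the entanglement entropy of one member of a multiplet determines that of all the others up to a bounded error. For spin-$\frac12$ systems, it determines the profile in $M$, away from the ends, up to a vanishing error. These statements apply to eigenstates of actual Hamiltonians, whether chaotic, integrable or localized.

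They do not determine the volume-law coefficient, which is contained in $S_G$ and depends on the dynamics. In the average of $S_A-S_G$ for $\mathrm{SU}(2)$, the only model dependence that survives is $\Delta$. It can be extracted by exact diagonalization without fitting a volume law. One expects it to vanish for chaotic systems at $f<\frac12$, and its value for integrable chains is open.

Two further extensions remain. For $J$ of order $\sqrt V$, the bound $\kappa=O(1)$ no longer guarantees that the subsystems can measure the orientation, and our argument does not apply. For groups of higher rank, the constant term should involve one oscillator for each positive root not orthogonal to $\lambda$. Proving this would require an analogue of Lemma 7.

## References

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] E. Bianchi, L. Hackl, M. Kieburg, M. Rigol and L. Vidmar, PRX Quantum **3**, 030201 (2022).

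[3] R. Patil, L. Hackl, G. R. Fagan and M. Rigol, Phys. Rev. B **108**, 245101 (2023).

[4] E. Bianchi, P. Donà and R. Kumar, SciPost Phys. **17**, 127 (2024).

[5] A. Chakraborty, L. Hackl and M. Kieburg, *Random matrix prediction of average entanglement entropy in non-Abelian symmetry sectors*, arXiv:2512.22942.

[6] E. Bianchi, P. Donà and E. Muiño, *Typical entanglement entropy with charge conservation*, arXiv:2604.26141.

[7] S. Jindal and P. Hosur, *Eigenstate chaos in the presence of non-Abelian symmetries*, arXiv:2605.30798.

[8] V. Popkov and M. Salerno, Phys. Rev. A **71**, 012301 (2005).

[9] O. A. Castro-Alvaredo and B. Doyon, Phys. Rev. Lett. **108**, 120401 (2012).

[10] Q.-Q. Shi, Y.-W. Dai, H.-Q. Zhou and I. P. McCulloch, arXiv:2201.01071; H.-Q. Zhou, Q.-Q. Shi, J. O. Fjærestad and I. P. McCulloch, arXiv:2407.17925.

[11] Y. Hao, Y. Jiang, B.-Q. Yang and D.-l. Zhong, *Quantum entanglement of Bethe states*, arXiv:2606.14140.

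[12] A. Wehrl, Rep. Math. Phys. **16**, 353 (1979).

[13] F. G. S. L. Brandão, M. Piani and P. Horodecki, Nat. Commun. **6**, 7908 (2015).

[14] G. Gour, I. Marvian and R. W. Spekkens, Phys. Rev. A **80**, 012307 (2009); F. Ares, S. Murciano and P. Calabrese, Nat. Commun. **14**, 2036 (2023).

[15] C. T. Lee, J. Phys. A **21**, 3749 (1988).

[16] D. J. Rowe and H. de Guise, J. Phys. A **43**, 505307 (2010).

[17] P. Hayden, D. W. Leung and A. Winter, Commun. Math. Phys. **265**, 95 (2006).

[18] S. Popescu, A. J. Short and A. Winter, Nat. Phys. **2**, 754 (2006).

[19] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004); A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[20] L. Capizzi and V. Vitale, *A universal formula for the entanglement asymmetry of matrix product states*, arXiv:2310.01962.
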